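\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry,indentfirst,hyperref}
\allowdisplaybreaks[4]
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Problem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathbb M}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cW}{\mathcal W}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\numberwithin{equation}{section}

\begin{document}
\title{Time-Consistent Control of Fully Coupled Monotone FBS$\Delta$Es with Compact Control Domains:\\ Necessary and Sufficient Conditions on the Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
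\maketitle

\begin{abstract}
An optimal control of a fully coupled forward-backward stochastic difference equation (FBS$\Delta$E) is usually abandoned by a controller who can optimize again later. We determine the noise laws for which a time-consistent strategy, or equilibrium, is guaranteed to exist. The coefficients are Lipschitz and satisfy a generalized monotonicity condition, and the control domains are compact. For independent noises $w_0,\dots,w_{N-1}$, an equilibrium exists for all such data if and only if the laws of $w_0,\dots,w_{N-2}$ have no atoms. A state feedback equilibrium exists for all deterministic data with a diffusion coefficient of full row rank if and only if these laws are absolutely continuous. For convex linear-quadratic (LQ) problems with scalar noise and compact convex control domains, the exact condition for an equilibrium is that $w_0,\dots,w_{N-3}$ have no atoms. An atom can rule out even approximate equilibria. Compactness cannot be omitted: an unconstrained scalar LQ problem has no equilibrium for exponentially many values of its terminal coupling, and for other values its equilibrium follows any prescribed sign pattern as the horizon grows.
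\end{abstract}

\section{Introduction}

Fully coupled forward-backward systems describe dynamics in which the present responds to expectations about the future. Their solvability on arbitrary horizons under monotonicity goes back to Hu and Peng \cite{HP}, and Yu \cite{Yu} developed the more flexible domination-monotonicity conditions. In discrete time, Ji and Liu \cite{JL} proved a maximum principle, and Niu, Meng, Li and Tang \cite{NMLT} established solvability under conditions of Yu's type. Chen and Zhang \cite{CZ} have since treated the infinite horizon.

Our starting point is the work of Niu, Moon and Meng \cite{NMM}. They study the controlled system
\begin{equation}\label{eq:state}
\left\{\begin{aligned}
&x_{k+1}=b_k(x_k,y'_{k+1},z'_{k+1},u_k)+\sigma_k(x_k,y'_{k+1},z'_{k+1},u_k)w_k,\\
&y_k=-f_k(x_k,y'_{k+1},z'_{k+1},u_k),\\
&y'_{k+1}=\E[y_{k+1}\mid\mathcal F_{k-1}],\qquad z'_{k+1}=\E[y_{k+1}w_k^\top\mid\mathcal F_{k-1}],\\
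&x_0=p+\Lambda(y_0),\qquad y_N=\Phi(x_N),
\end{aligned}\right.
\end{equation}
with $p=0$ and scalar noise, and the cost
\begin{equation}\label{eq:cost}
J(u(\cdot))=\E\Big\{\varphi(x_N)+\gamma_0(y_0)+\sum_{k=0}^{N-1}l_k(x_k,y'_{k+1},z'_{k+1},u_k)\Big\}.
\end{equation}
They derive necessary and sufficient maximum principles and apply them to an LQ model of energy storage. They remark that the motivating decisions are time-inconsistent, while their theorems concern a controller who commits to a whole plan at time $0$. The inconsistency is built into \eqref{eq:state}. The action $u_k$ influences the earlier states through $y_k$, but at time $k$ those states are fixed and this influence no longer matters to the controller.

We ask whether a controller who cannot commit has any plan that will actually be carried out. Following Strotz \cite{St}, such a plan is an \emph{equilibrium}: each action is optimal when it is taken, given the rule used afterwards.

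Wang, Yong and Zhou \cite{WYZ} constructed equilibria for decoupled forward-backward systems in continuous time. In discrete time, Bj\"ork and Murgoci \cite{BM} characterized feedback equilibria for forward dynamics, and Bayraktar and Han \cite{BH} proved existence for setwise continuous transition kernels. Peleg and Yaari \cite{PY} had shown in a deterministic model that feedback equilibria can fail to exist. In all these problems the law of the next state is fixed by the present state and action.

Full coupling creates a further obstacle. The law of $x_{k+1}$ depends on a forecast of decisions which themselves respond to $x_{k+1}$. Monotonicity makes this loop solvable when the future controls are prescribed. Optimal responses, however, need be neither monotone nor continuous in the state.

The outcome is decided by the Lebesgue decomposition of the noise, which plays no role in the solvability of \eqref{eq:state} or in its maximum principle. Let the $w_k$ be independent with laws $\nu_k$. Consider Lipschitz, generalized monotone coefficients, continuous costs of quadratic growth and compact control domains (Assumptions \ref{ass:1} and \ref{ass:2}). We prove the following.
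\begin{enumerate}
\item[(a)] An equilibrium exists for all data if and only if $\nu_0,\dots,\nu_{N-2}$ are atomless (Theorems \ref{thm:nec}(i) and \ref{thm:suf}). Sufficiency also holds for dependent noise with atomless conditional laws. It allows random coefficients and needs no convexity.
\item[(b)] A state feedback equilibrium exists for all deterministic data with diffusion coefficients of full row rank if and only if $\nu_0,\dots,\nu_{N-2}$ are absolutely continuous (Theorems \ref{thm:nec}(ii) and \ref{thm:fb}). So under singular continuous noise there are problems which have equilibria, all of which use memory.
\item[(c)] In the convex LQ class with scalar noise and compact convex control domains, an equilibrium exists for all data if and only if $\nu_0,\dots,\nu_{N-3}$ are atomless (Theorem \ref{thm:lq}).
\end{enumerate}
Without control constraints, existence can fail in the LQ class for every noise (Theorem \ref{thm:chaos}).

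The closest earlier results are those of He and Sun \cite{HS} and Bayraktar and Han \cite{BH}, and our existence proofs use their ideas. He and Sun proved that dynamic games with atomless transitions have subgame-perfect equilibria. They use the noise to convexify continuation values, in place of the public randomization of Harris, Reny and Robson \cite{HRR}, and they build strategies with Mertens' selection theorem \cite{Me}. Recursion on sets of values, with deviations met by the worst continuation, is the method of Abreu, Pearce and Stacchetti \cite{APS}. Phelan and Stacchetti \cite{PS} applied it with a forward-looking variable added to the value.

This paper goes further in three respects. First, the games of \cite{HS} have compact action sets and bounded payoffs, and require either continuity in the noise or a reference measure. Our forecasts solve an equation on an unbounded space, and the data are only measurable in the noise. The bound that makes a fixed point argument possible comes from monotonicity (Lemma \ref{lem:step}), and it also carries the existence of feedback equilibria over to full coupling. Second, it was known from a particular game \cite{LM} that atoms can prevent existence. We show that \emph{every} law with an atom does so, even for approximate equilibria of a scalar convex LQ problem. Third, a density is a sufficient condition in \cite[Lemma 3.7]{BH}. We show that \emph{every} law without a density admits a nondegenerate problem with no feedback equilibrium.

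Section 2 gives the assumptions, defines equilibria and collects preliminary lemmas. Section 3 proves the necessary and the sufficient conditions. Section 4 treats the LQ model, and Section 5 concludes.

\section{Notations and Preliminaries}

Let $\T=\{0,\dots,N-1\}$. The noise takes values in $\R^d$, and $\mathcal F_{k-1}$ is generated by $\omega=(w_0,\dots,w_{k-1})\in\Omega_k:=(\R^d)^k$. The conditional law of $w_k$ is a Borel kernel $\nu_k(dw|\omega)$ with mean zero and identity covariance for every $\omega$. Coefficients with index $k$ may depend on $\omega\in\Omega_k$, and $\Phi,\varphi$ may depend on $\omega\in\Omega_N$. We usually suppress $\omega$. The letter $C$ denotes a constant that may depend on the data and on $N$, but not on $\omega$.

We use the following notation.

$\bullet$ $\M=\R^{n\times(1+d)}$ has the trace inner product, and $e(w)=(1,w^\top)^\top$.

$\bullet$ $\eta=(y',z')\in\M$ is the \emph{forecast}, and $\beta_k=(b_k,\sigma_k)\in\M$. Thus $x_{k+1}=\beta_k(x_k,\eta_k,u_k)e(w_k)$.

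$\bullet$ $\Pi_k\psi=\int\psi(w)e(w)^\top\nu_k(dw)$ for $\psi\in L^2(\nu_k;\R^n)$. The entries of $e$ are orthonormal, so for $\xi\in\M$,
\begin{equation}\label{eq:bessel}
|\Pi_k\psi|^2\le\int|\psi|^2d\nu_k,\qquad \ip{\Pi_k\psi}{\xi}=\int\ip{\psi}{\xi e}\,d\nu_k,\qquad\int|\xi e|^2d\nu_k=|\xi|^2.
\end{equation}

$\bullet$ A hat denotes the difference of the values at two points. A map $F$ is \emph{monotone} if $\ip{\wh F}{\wh x}\ge0$, and \emph{$c$-cocoercive} if $\ip{\wh F}{\wh x}\ge c|\wh F|^2$.

The controller at time $k$ evaluates the tail of \eqref{eq:cost}, with an initial cost $\gamma_k(y_k)$. The natural choices are $\gamma_k=\gamma_0$ and, for $k\ge1$, $\gamma_k=0$. Both are allowed.

\begin{ass}\label{ass:1}
Each control domain $U_k\subset\R^m$ is nonempty and compact. All coefficients are Borel. In the arguments other than $\omega$, the maps $\beta_k,f_k,\Phi,\Lambda$ are $L$-Lipschitz and $l_k,\varphi,\gamma_k$ are continuous. The maps $\Lambda,\gamma_k$ are deterministic. There are Borel functions $\rho_k:\Omega_k\to[1,\infty)$ with $\int\rho_{k+1}^2\,d\nu_k\le\rho_k^2$ such that
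\begin{gather*}
|\beta_k(0,0,u)|+|f_k(0,0,u)|\le\rho_k,\qquad|\Phi(0)|\le\rho_N,\\
|l_k(x,\eta,u)|\le C(\rho_k^2+|x|^2+|\eta|^2),\qquad|\varphi(x)|\le C(\rho_N^2+|x|^2).
\end{gather*}
\end{ass}

The functions $\rho_k$ express square integrability of the free terms after every noise history. For deterministic coefficients they can be taken constant.

\begin{ass}\label{ass:2}
The maps $\Phi$ and $-\Lambda$ are monotone. For all $k,\omega,u$ and any two points $(x,\eta)$, $(\bar x,\bar\eta)$,
\[
\Delta_k:=-\ip{\wh f_k}{\wh x}-\ip{\wh\beta_k}{\wh\eta}\ge0.
\]
Moreover, for some $c>0$, one of the following cases holds throughout.

Case 1: $-\Lambda$ is $c$-cocoercive and $c|\wh\beta_k|^2\le\Delta_k+|\wh x|^2$.

Case 2: $\Phi$ is $c$-cocoercive and $c|\wh f_k|^2\le\Delta_k+|\wh\eta|^2$.
\end{ass}

For Lipschitz coefficients, the domination-monotonicity conditions of \cite{NMLT,NMM} imply Assumption \ref{ass:2}. In their notation, the case $\mu>0$ gives
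\[
\Delta_k\ge\mu|B_k\wh y'+C_k\wh z'|^2,\qquad|\wh\beta_k|\le L|\wh x|+\tfrac{\sqrt2}{\mu}|B_k\wh y'+C_k\wh z'|,\qquad-\ip{\wh\Lambda}{\wh y}\ge\mu^3|\wh\Lambda|^2,
\]
which is Case 1. Their other case gives Case 2 in the same way. The version with reversed signs is covered by replacing $y$ with $-y$.

We begin with a standard fact about Hammerstein equations (compare \cite{BB}).

\begin{lem}\label{lem:ham}
Let $F_1,F_2$ be monotone $L$-Lipschitz maps of a Euclidean space into itself, one of which is $c$-cocoercive. Then $\mathrm{Id}+F_1\circ F_2$ is bijective, and its inverse is Lipschitz with a constant depending only on $L$ and $c$.
\end{lem}

\begin{proof}
Let $\zeta=a+F_1(F_2(a))$. Both terms of $\ip{\wh\zeta}{\wh F_2}=\ip{\wh a}{\wh F_2}+\ip{\wh F_1}{\wh F_2}$ are nonnegative, and one of them is at least $c'|\wh F_1|^2$, where $c'=c\min(1,L^{-2})$. Hence
\[
c'|\wh F_1|^2\le L|\wh\zeta||\wh a|\le L|\wh\zeta|(|\wh\zeta|+|\wh F_1|).
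\]
This gives $|\wh F_1|\le C|\wh\zeta|$ and then $|\wh a|\le C|\wh\zeta|$. So the map is injective with closed range. The range is open by invariance of domain.
\end{proof}

If $F_1\circ F_2$ is uniformly Lipschitz in a parameter, so is the solution, since a change of the parameter can be moved into $\zeta$.

Lemma \ref{lem:ham} removes the initial coupling. For fixed $(\eta,u)$, the equation $x=p+\Lambda(-f_0(x,\eta,u))$ has a unique solution $x(p,\eta,u)$, which is Lipschitz. Substitute it into $\beta_0,f_0,l_0$ and regard $p$ as the state at time $0$. Assumption \ref{ass:1} is preserved after enlarging the constants. Since $\wh p=\wh x-\wh\Lambda$, the quantity $\Delta_0$ is replaced by $\Delta_0-\ip{\wh\Lambda}{\wh y_0}\ge\Delta_0$. Case 2 is therefore preserved. So is Case 1, because there $|\wh x|^2\le2|\wh p|^2-2c^{-1}\ip{\wh\Lambda}{\wh y_0}$. In the general arguments we may thus take $\Lambda=0$ and $x_0=p$.

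The \emph{histories} $h=(p,u_0,w_0,\dots,u_{k-1},w_{k-1})$ form the spaces $H_0=\R^n$ and $H_{k+1}=H_k\times U_k\times\R^d$. A \emph{strategy} is a sequence $\alpha$ of Borel maps $\alpha_k:H_k\to U_k$. As in \cite{NMM}, the controller has no randomness other than the noise. A \emph{state family} for $\alpha$ consists of Borel maps $X_k(h)$, $Y_k(h)$, $\eta_k(h,u)$ such that, for all $h,u,w$,
\begin{equation}\label{eq:family}
\left\{\begin{aligned}
&X_{k+1}(h,u,w)=\beta_k\big(X_k(h),\eta_k(h,u),u\big)e(w),&&X_0(p)=p,\\
&Y_k(h)=-f_k\big(X_k(h),\eta_k(h,\alpha_k(h)),\alpha_k(h)\big),&&Y_N=\Phi(X_N),\\
&\eta_k(h,u)=\Pi_kY_{k+1}(h,u,\cdot).
\end{aligned}\right.
\end{equation}
In words, if $u$ is used after $h$ and $\alpha$ is followed from then on, the continuation solves \eqref{eq:state} from the inherited state $X_k(h)$. The next lemma is the solvability theorem of \cite{NMLT} in the form that we need.

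\begin{lem}\label{lem:family}
Under Assumptions \ref{ass:1} and \ref{ass:2}, every strategy has exactly one state family. More precisely, put $g_N=\Phi$ and define backwards
\[
G_k(h,u,\xi)=\Pi_k\big[w\mapsto g_{k+1}((h,u,w),\xi e(w))\big].
\]
Then the equation
\begin{equation}\label{eq:theta}
\eta=G_k(h,u,\beta_k(x,\eta,u))+\zeta
\end{equation}
has a unique solution $\Theta_k(h,x,u,\zeta)$, and we put $g_k(h,x)=-f_k(x,\Theta_k(h,x,\alpha_k(h),0),\alpha_k(h))$. The maps $g_k,\Theta_k$ are Borel and uniformly Lipschitz in $(x,\zeta)$, they satisfy $|g_k(h,0)|+|\Theta_k(h,0,u,0)|\le C\rho_k$, and
\begin{equation}\label{eq:decouple}
Y_k(h)=g_k(h,X_k(h)),\qquad\eta_k(h,u)=\Theta_k(h,X_k(h),u,0).
\end{equation}
\end{lem}

\begin{proof}
We add to the induction hypothesis that $g_{k+1}$ is monotone in $x$ and, in Case 2, uniformly cocoercive. By \eqref{eq:bessel}, $G_k$ is Lipschitz and has the same properties in $\xi$, and $|G_k(h,u,0)|\le C\rho_k$. The map $F_2=-\beta_k(x,\cdot,u)$ is monotone, and cocoercive in Case 1. Lemma \ref{lem:ham} with $F_1(\xi)=-G_k(h,u,-\xi)$ solves \eqref{eq:theta} and gives the stated bounds. The map $\Theta_k$ is Borel because its graph is Borel.

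For two values of $x$, with $\zeta=0$ and $u=\alpha_k(h)$, we have $\wh\eta=\wh G_k$. Hence
\[
\ip{\wh g_k}{\wh x}=\Delta_k+\ip{\wh\beta_k}{\wh G_k}\ge0.
\]
In Case 2 the right side is at least $\Delta_k+c'|\wh\eta|^2\ge c''|\wh g_k|^2$ for some $c',c''>0$. This completes the induction.

By backward induction and uniqueness in \eqref{eq:theta}, any state family satisfies \eqref{eq:decouple}. Conversely, \eqref{eq:decouple} and the first line of \eqref{eq:family} define a state family by forward recursion.
\end{proof}

Define the remaining cost by $V_N=\varphi(X_N)$ and
\[
q_k(h,u)=\int V_{k+1}(h,u,w)\,\nu_k(dw),\qquad V_k(h)=\big[l_k(X_k(h),\eta_k(h,u),u)+q_k(h,u)\big]_{u=\alpha_k(h)}.
\]
Induction gives $|V_k|\le C(\rho_k^2+|X_k|^2)$, so the integrals exist. The cost of the action $u$ after $h$ is
\[
J_k(h,u)=\Psi_k\big(X_k(h),u,\eta_k(h,u),q_k(h,u)\big),\qquad\Psi_k(x,u,\eta,q):=\gamma_k(-f_k(x,\eta,u))+l_k(x,\eta,u)+q.
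\]
For $k=0$ this is the cost \eqref{eq:cost} of the resulting control.

\begin{pro}\label{pro:main}
Find a strategy $\alpha$ such that
\begin{equation}\label{eq:eq}
J_k(h,\alpha_k(h))\le J_k(h,u)\qquad\text{for all }k\in\T,\ h\in H_k,\ u\in U_k.
\end{equation}
\end{pro}

A solution is an \emph{equilibrium}. If \eqref{eq:eq} holds with $\eps$ added on the right, $\alpha$ is an \emph{$\eps$-equilibrium}. An equilibrium is a \emph{feedback equilibrium} if $\alpha_k(h)=a_k(X_k(h))$ for Borel maps $a_k:\R^n\to U_k$. As in \cite{BM,BH}, the same maps serve all initial states. We do not ask that the closed-loop system of $(a_k)$ have only one solution.

Finally, we recall three facts. A correspondence into a Euclidean space is called \emph{Borel} if it has a Borel graph and nonempty compact values. It is \emph{upper semicontinuous} (usc) if it has a closed graph and is bounded on compact sets. Parameters range over standard Borel spaces.
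\begin{enumerate}
\item[(F1)] A Borel set with compact sections has a Borel projection, and a Borel selection over that projection \cite[Theorem 18.18]{Ke}. Consequently, let $F$ be a Borel correspondence and let $\psi(z,a)$ be Borel and continuous in $a$. Then $\psi(z,F(z))$ is a Borel correspondence. For real $\psi$, its extrema over $F(z)$ and the sets where they are attained are Borel in $z$.
\item[(F2)] Let $F(z,w)$ be a Borel correspondence and $\nu(dw|z)$ a Borel probability kernel, with $\int\max|F(z,w)|\,\nu(dw|z)<\infty$ for every $z$. Let $I(z)$ be the set of integrals of Borel selections of $F(z,\cdot)$. Then $I$ is a Borel correspondence, and there is a Borel map $\mathsf s(z,a,w)\in F(z,w)$ with $\int\mathsf s(z,a,w)\,\nu(dw|z)=a$ for all $a\in I(z)$ \cite{Me}.
\item[(F3)] If $\nu(\cdot|z)$ is atomless, then $I(z)$ is convex \cite{Au}.
\end{enumerate}

\section{Equilibria for the coupled FBS$\Delta$E system}

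We first show that the conditions on the noise are necessary. The first lemma says that an atom can prevent every forecast from being correct. The set $\Gamma_\eps$ will describe the $\eps$-optimal responses of the next controller, and $\Gamma_0(x)$ denotes the section of $\Gamma_0$ at $x$.

\begin{lem}\label{lem:gap}
Let $\nu$ be a centered law on $\R^d$ with an atom. Let $\Gamma_\eps$, $\eps\ge0$, be subsets of a strip $\{(x,y)\in\R^2:|y-\lambda x|\le C\}$, where $\lambda\ge0$. Suppose that:
\begin{enumerate}
\item[(i)] if $\eps_i\to0$, then every limit of points of $\Gamma_{\eps_i}$ lies in $\Gamma_0$;
\item[(ii)] each $\Gamma_0(x)$ is nonempty, and $\max\Gamma_0(x)\le\min\Gamma_0(\tilde x)$ whenever $x<\tilde x$;
\item[(iii)] some section $\Gamma_0(\bar x)$ has exactly two points.
\end{enumerate}
Then there are $\bar b\in\R$, $\bar\sigma\in\R^{1\times d}$ and $\eps>0$ such that no integrable function $y(\cdot)$ satisfies
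\begin{equation}\label{eq:gap}
y'=\int y\,d\nu,\qquad\big(\bar b-y'+\bar\sigma w,\ y(w)\big)\in\Gamma_\eps\quad\text{for $\nu$-a.e. }w.
\end{equation}
\end{lem}

\begin{proof}
Let $w^\circ$ be an atom. By (ii), $\Gamma_0(x)$ is a single point outside a countable set $E$. For each $w\ne w^\circ$, the set of $\sigma$ with $\bar x+\sigma(w-w^\circ)\in E$ is Lebesgue null. By Fubini's theorem we can choose $\bar\sigma$ so that
\[
Z(w):=\bar x+\bar\sigma(w-w^\circ)\notin E\qquad\text{for $\nu$-a.e. }w\ne w^\circ.
\]
Put $\mu_-=\int\min\Gamma_0(Z)\,d\nu$ and $\mu_+=\int\max\Gamma_0(Z)\,d\nu$. By (iii), $\mu_-<\mu_+$. Choose $\mu\in(\mu_-,\mu_+)$ and put $\bar b=\mu+\bar x-\bar\sigma w^\circ$. The first coordinate in \eqref{eq:gap} is then $Z(w)+\mu-y'$.

Suppose that \eqref{eq:gap} has solutions $y_i(\cdot)$, $y_i'$ for a sequence $\eps_i\to0$. Integrating the inequality that defines the strip gives $|y_i'-\lambda(\bar b-y_i')|\le C$. So $y_i'$ is bounded and $|y_i(w)|\le C(1+|w|)$. Pass to a subsequence along which $y_i'\to y'$ and $y_i(w^\circ)$ converges. By (i), for a.e.\ $w$ every cluster point of $y_i(w)$ lies in $\Gamma_0(Z(w)+\mu-y')$.

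If $y'<\mu$, then (ii) and Fatou's lemma give $y'\ge\mu_+>\mu$. If $y'>\mu$, they give $y'\le\mu_-<\mu$. If $y'=\mu$, then $y_i$ converges a.e., and its limit at $w^\circ$ is one of the two points of $\Gamma_0(\bar x)$. Dominated convergence gives $y'\in\{\mu_-,\mu_+\}$. Each case is a contradiction.
\end{proof}

The second lemma extracts a discontinuity from a singular part. Its conclusion involves both $O$ and its closure, so the discontinuity cannot be removed by choosing actions on the boundary of $O$.

\begin{lem}\label{lem:sing}
Let $\nu$ be a law on $\R^d$ that is not absolutely continuous. There are an open set $O$, a number $\kappa>0$ and vectors $t_i$ with $|t_i|\le1/i$, $i\ge1$, such that
\[
\nu(O-t_i)\ge\kappa\quad\text{for even }i,\qquad\nu(\overline O-t_i)\le\kappa/2\quad\text{for odd }i.
\]
\end{lem}

\begin{proof}
Choose a compact Lebesgue null set $K$ with $\kappa:=\nu(K)>0$. By Fubini's theorem, $\nu(K+t)=\nu(K-t)=0$ for almost every $t$. Starting from $t_0=0$, we can therefore choose $t_i$ successively so that $|t_i|\le1/i$ and the sets $K_i=K+t_i$ satisfy
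\begin{equation}\label{eq:orth}
\nu(K_i-t_j)=0\qquad\text{for all }i,j\ge0,\ i\ne j.
\end{equation}
Fix $i\ge1$, and let $K_i^\delta$ be the closed $\delta$-neighborhood of $K_i$. The set $\{t_j:j\ge0,\ j\ne i\}$ is compact. On it, the functions $t\mapsto\nu(K_i^\delta-t)$ are upper semicontinuous and, by \eqref{eq:orth}, decrease to zero as $\delta\downarrow0$. By Dini's theorem there is $\delta_i\in(0,1/i]$ with
\[
\nu(K_i^{\delta_i}-t_j)\le2^{-i}\kappa\qquad\text{for all }j\ne i.
\]
Let $O$ be the union of the open $\delta_i$-neighborhoods of $K_i$ over even $i\ge2$. For such $i$ we have $O-t_i\supset K$. Since $t_i\to0$ and $\delta_i\to0$, the set $\overline O$ is contained in $K_0\cup K_2^{\delta_2}\cup K_4^{\delta_4}\cup\cdots$. For odd $j$ this gives $\nu(\overline O-t_j)\le\kappa(2^{-2}+2^{-4}+\cdots)<\kappa/2$.
\end{proof}

\begin{thm}[Necessary conditions]\label{thm:nec}
Let the noises be independent, and let $s\le N-2$.
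\begin{enumerate}
\item[(i)] If $\nu_s$ has an atom, there are data with $n=m=1$ which, for some $\eps>0$, have no $\eps$-equilibrium.
\item[(ii)] If $\nu_s$ is not absolutely continuous, there are data with $n=m=d$ and $\sigma_k\equiv I$ which have no feedback equilibrium.
\end{enumerate}
In both cases the data are smooth and deterministic, the sets $U_k$ are convex, and Assumptions \ref{ass:1} and \ref{ass:2} hold.
\end{thm}

\begin{proof}
Coefficients and costs that are not listed are zero, and control domains that are not listed are $\{0\}$.

\emph{Step 1: An atom.} Let $\Gamma_\eps$ be the set of pairs $(x,u)$ for which $u$ minimizes $u(1-u)-xu$ over $[0,1]$ to within $\eps$. The section $\Gamma_0(x)$ is $\{0\}$, $\{0,1\}$ or $\{1\}$ according as $x<0$, $x=0$ or $x>0$. Lemma \ref{lem:gap} applies with $\nu=\nu_s$ and $\lambda=0$, and gives $\bar b,\bar\sigma,\eps$. Take
\[
b_s=\bar b-y',\quad\sigma_s=\bar\sigma,\quad U_{s+1}=[0,1],\quad f_{s+1}=-u,\quad l_{s+1}=u(1-u)-xu.
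\]
Here $\Delta_k=|\wh\beta_k|^2$ for all $k$, so Case 1 holds. In an $\eps$-equilibrium, $(X_{s+1},Y_{s+1})$ takes values in $\Gamma_\eps$. For any $h\in H_s$, the function $Y_{s+1}(h,0,\cdot)$ would then solve \eqref{eq:gap}, which is impossible.

\emph{Step 2: A singular part.} Take $O,\kappa,t_i$ from Lemma \ref{lem:sing} for $\nu_s$. Choose smooth nonnegative functions $\psi_+,\psi_-$ on $\R^d$ and $\psi$ on $\R$, bounded together with their first derivatives, that are positive exactly on $O$, on $\R^d\setminus\overline O$ and on $(0,\infty)$, respectively. A superscript $1$ denotes the first coordinate. Let $\sigma_k=I$ for all $k$, let $U_s$ be the closed unit ball, let $U_{s+1}=[0,1]\times\{0\}^{d-1}$, and take
\begin{gather*}
b_s=u,\qquad f_{s+1}=-u,\qquad l_{s+1}=\psi_+(x)(1-u^1)+\psi_-(x)u^1,\\
l_s=|u|^2+\psi(x^1)\,\psi\big(\kappa-(y')^1\big)+\psi(-x^1)\,\psi\big((y')^1-\kappa/2\big).
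\end{gather*}
Here $\Delta_k=0$ and $\wh\beta_k=0$, so Case 1 holds.

Suppose that $(a_k)$ is a feedback equilibrium. Since $X_{s+1}(h,u,w)=u+w$ takes every value, optimality at time $s+1$ gives $a^1_{s+1}=1$ on $O$, $a^1_{s+1}=0$ outside $\overline O$, and $V_{s+1}=0$. The first coordinate of $y'_{s+1}$ after the action $u$ is
\[
F(u)=\int a^1_{s+1}(u+w)\,\nu_s(dw).
\]
It does not depend on the history. By Lemma \ref{lem:sing}, $F(t_i)\ge\kappa$ for even $i$ and $F(t_i)\le\kappa/2$ for odd $i$.

If $X_s^1(h)>0$, then $J_s(h,t_i)=|t_i|^2$ for even $i$. The minimum of $J_s(h,\cdot)$ must therefore be zero. It can be attained only at $u=0$, and only if $F(0)\ge\kappa$. If $X_s^1(h)<0$, the odd indices show in the same way that $F(0)\le\kappa/2$. Both signs occur, because $X_s=p$ if $s=0$ and $X_s=w_{s-1}$ otherwise. This is a contradiction.
\end{proof}

We turn to sufficiency. Fix $\bar u_k\in U_k$, and let $g_k^\circ,G_k^\circ,\Theta_k^\circ$ be the maps of Lemma \ref{lem:family} for the constant strategy $\bar u$. They depend on the history only through $\omega$. Moreover $G_k^\circ$ does not depend on $u$, so $\Theta_k^\circ(x,u,\zeta)$ is uniformly Lipschitz in all three arguments.

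An equilibrium response need not be monotone, but it stays within a bounded distance of the monotone map $g_k^\circ$. The next lemma solves for the monotone part exactly and applies a fixed point theorem to the bounded remainder.

\begin{lem}\label{lem:step}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold, and fix $k$ and $\omega$. Let $\Xi\subset\M$ contain the range of $\beta_k$. Let $I$ be a usc correspondence from $\Xi$ to $\M\times\R$ with nonempty convex values, such that $|\eta-G_k^\circ(\xi)|\le R$ for all $(\eta,q)\in I(\xi)$. Then
\begin{equation}\label{eq:C}
\cC(x,u)=\big\{(\eta,q):(\eta,q)\in I(\beta_k(x,\eta,u))\big\}
\end{equation}
is usc on $\R^n\times U_k$ and has nonempty values. Its elements satisfy
\begin{equation}\label{eq:apriori}
|\eta-\Theta_k^\circ(x,\bar u_k,0)|+|f_k(x,\eta,u)+g_k^\circ(x)|\le C(1+R).
\end{equation}
\end{lem}

\begin{proof}
If $(\eta,q)\in\cC(x,u)$, then $\eta=\Theta_k^\circ(x,u,\zeta)$ for some $|\zeta|\le R$. The Lipschitz bounds and the boundedness of $U_k$ give \eqref{eq:apriori}. When $x$ stays in a compact set, $\beta_k(x,\eta,u)$ thus stays in a compact subset of $\Xi$, and so $q$ is bounded. The graph of $\cC$ is closed because that of $I$ is closed.

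Now fix $(x,u)$. For $|\zeta|\le R$ put $\xi(\zeta)=\beta_k(x,\Theta_k^\circ(x,u,\zeta),u)$ and
\[
T(\zeta)=\big\{\eta-G_k^\circ(\xi(\zeta)):(\eta,q)\in I(\xi(\zeta))\text{ for some }q\big\}.
\]
This is a usc correspondence from the closed ball of radius $R$ into itself, with nonempty convex values. By Kakutani's theorem there are $\zeta$ and $(\eta,q)\in I(\xi(\zeta))$ with $\eta=G_k^\circ(\xi(\zeta))+\zeta$. By \eqref{eq:theta} the right side is $\Theta_k^\circ(x,u,\zeta)$. Hence $\xi(\zeta)=\beta_k(x,\eta,u)$ and $(\eta,q)\in\cC(x,u)$.
\end{proof}

\begin{thm}[Sufficient condition for an equilibrium]\label{thm:suf}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold, and let $\nu_k(\cdot|\omega)$ be atomless for all $k\le N-2$ and all $\omega$. Then Problem \ref{pro:main} has a solution, in which $\alpha_k$ is a Borel function of $(\omega,X_k,Y_k,V_k)$. For each $p$, the pairs $(Y_0(p),V_0(p))$ of all equilibria form a compact set.
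\end{thm}

\begin{proof}
We construct Borel correspondences $\cW_k(\omega,x)\subset\R^n\times\R$, usc in $x$, whose elements $(y,v)$ satisfy
\begin{equation}\label{eq:W}
|y-g_k^\circ(x)|\le C,\qquad|v|\le C(\rho_k^2+|x|^2).
\end{equation}
Put $\cW_N(\omega,x)=\{(\Phi(x),\varphi(x))\}$, and suppose that $\cW_{k+1}$ has been constructed.

\emph{Step 1: Forecasts that can be fulfilled.} Let
\[
F(\omega,\xi,w)=\big\{(ye(w)^\top,v):(y,v)\in\cW_{k+1}((\omega,w),\xi e(w))\big\},
\]
and let $I_k(\omega,\xi)$ be the set of $\nu_k$-integrals of its Borel selections. The first column of $ye(w)^\top$ is $y$, so selections of $F$ correspond to selections of $\cW_{k+1}$. By \eqref{eq:W},
\begin{equation}\label{eq:dom}
\max|F(\omega,\xi,w)|\le C\big(\rho_{k+1}^2+(1+|\xi|^2)|e(w)|^2\big).
\end{equation}
Thus $I_k$ is Borel by (F2). Its values are convex: they are single points if $k=N-1$, and (F3) applies otherwise. This is the only use of atomlessness.

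By (F1), for every direction $a$,
\[
\max\ip{a}{I_k(\omega,\xi)}=\int\max\ip{a}{F(\omega,\xi,w)}\,\nu_k(dw).
\]
The integrand is upper semicontinuous in $\xi$. By \eqref{eq:dom} and Fatou's lemma, so is the integral. Since the values of $I_k$ are compact and convex, $I_k$ is usc in $\xi$. By \eqref{eq:bessel} and \eqref{eq:W}, its elements satisfy
\begin{equation}\label{eq:Ibound}
|\eta-G_k^\circ(\xi)|\le C,\qquad|q|\le C(\rho_k^2+|\xi|^2).
\end{equation}
Define $\cC_k(\omega,x,u)$ by \eqref{eq:C} with $I=I_k$. Its graph is Borel. By Lemma \ref{lem:step} it has nonempty compact values and is usc in $(x,u)$.

\emph{Step 2: Actions that can be sustained.} Put
\[
\pi_k(x,u)=\max_{(\eta,q)\in\cC_k(x,u)}\Psi_k(x,u,\eta,q),\qquad\tau_k(x)=\inf_{u\in U_k}\pi_k(x,u).
\]
The function $\pi_k$ is Borel in $(\omega,x,u)$ and upper semicontinuous in $(x,u)$. Hence the infimum can be taken over a fixed countable dense subset of $U_k$. So $\tau_k$ is Borel, and upper semicontinuous in $x$. Define
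\begin{align*}
\cD_k(x)&=\big\{(u,\eta,q):u\in U_k,\ (\eta,q)\in\cC_k(x,u),\ \Psi_k(x,u,\eta,q)\le\tau_k(x)\big\},\\
\cW_k(x)&=\big\{\big(-f_k(x,\eta,u),\ l_k(x,\eta,u)+q\big):(u,\eta,q)\in\cD_k(x)\big\}.
\end{align*}
The graph of $\cC_k(x,\cdot)$ is compact, and a minimizer of $\Psi_k$ on it belongs to $\cD_k(x)$. Since $\Psi_k$ is continuous and $\tau_k$ is upper semicontinuous, $\cD_k$ is a Borel correspondence that is usc in $x$. The same holds for $\cW_k$, by (F1) and continuity. The bounds \eqref{eq:W} follow from \eqref{eq:apriori} and \eqref{eq:Ibound}. This completes the backward construction.

\emph{Step 3: The strategy.} Let $(Y_0,V_0)(p)$ be any Borel selection of $\cW_0(p)$. Suppose that Borel maps with $(Y_k,V_k)(h)\in\cW_k(X_k(h))$ are given. By (F1), choose a triple $(\alpha_k(h),\eta^*,q^*)\in\cD_k(X_k(h))$ whose image in $\cW_k$ is $(Y_k,V_k)(h)$, as a Borel function of $(\omega,X_k,Y_k,V_k)$.

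For $u=\alpha_k(h)$, put $(\eta_k,q_k)(h,u)=(\eta^*,q^*)$. For other $u$, let $(\eta_k,q_k)(h,u)$ be a Borel choice of a maximizer in the definition of $\pi_k(X_k(h),u)$. In both cases $(\eta_k,q_k)(h,u)\in I_k(\xi)$, where $\xi=\beta_k(X_k(h),\eta_k(h,u),u)$. Put $X_{k+1}(h,u,w)=\xi e(w)$. By (F2) there are Borel maps with
\[
(Y_{k+1},V_{k+1})\in\cW_{k+1}(X_{k+1}),\qquad\Pi_kY_{k+1}(h,u,\cdot)=\eta_k(h,u),\qquad\int V_{k+1}(h,u,\cdot)\,d\nu_k=q_k(h,u).
\]
At time $N$ we obtain $(Y_N,V_N)=(\Phi(X_N),\varphi(X_N))$. Thus the constructed maps solve \eqref{eq:family}. By Lemma \ref{lem:family} they are the state family of $\alpha$, and $V_k$ is its remaining cost. For $u\ne\alpha_k(h)$,
\[
J_k(h,\alpha_k(h))\le\tau_k(X_k(h))\le\pi_k(X_k(h),u)=J_k(h,u).
\]
So $\alpha$ is an equilibrium.

\emph{Step 4: All equilibrium outcomes.} Take any equilibrium, and suppose that $(Y_{k+1},V_{k+1})\in\cW_{k+1}(X_{k+1})$ everywhere. Then $(\eta_k,q_k)(h,u)\in\cC_k(X_k(h),u)$, and so $J_k(h,\alpha_k(h))\le J_k(h,u)\le\pi_k(X_k(h),u)$ for all $u$. Hence $(Y_k,V_k)\in\cW_k(X_k)$. Together with Step 3, this shows that the equilibrium pairs at $p$ form exactly the compact set $\cW_0(p)$.
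\end{proof}

When the noise has a density and reaches every direction of the state, the additional variables $(Y_k,V_k)$ are not needed.

\begin{thm}[Sufficient condition for a feedback equilibrium]\label{thm:fb}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold, with deterministic coefficients and independent noises. Suppose that, for all $k\le N-2$, the law $\nu_k$ is absolutely continuous and $\sigma_k$ has rank $n$ everywhere. Then there is a feedback equilibrium.
\end{thm}

\begin{proof}
Take $\rho_k$ constant. We construct Borel maps $\mathsf y_k(x),\mathsf v_k(x)$ satisfying \eqref{eq:W}, starting with $(\mathsf y_N,\mathsf v_N)=(\Phi,\varphi)$. Given the maps with index $k+1$, put
\[
I_k(\xi)=\int\big(\mathsf y_{k+1}(\xi e(w))e(w)^\top,\ \mathsf v_{k+1}(\xi e(w))\big)\,\nu_k(dw).
\]
This function satisfies \eqref{eq:Ibound}. For $k=N-1$ it is continuous on $\Xi=\M$ by dominated convergence.

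\emph{Step 1: Continuity for $k\le N-2$.} We show that $I_k$ is continuous on $\Xi=\{(b,\sigma):\operatorname{rank}\sigma=n\}$; compare \cite[Lemma 3.7]{BH}. Each entry has the form $\int\chi(b+\sigma w)r(w)\varrho(w)\,dw$. Here $\varrho$ is the density of $\nu_k$, $\chi$ is Borel and locally bounded, and $r$ is an entry of $e$. Also $|\chi(b+\sigma w)r(w)|\le C(1+|w|^2)$ for bounded $(b,\sigma)$. Approximating $\varrho$ in $L^1((1+|w|^2)dw)$ therefore approximates the integral locally uniformly. So we may assume that $\varrho$ is continuous with compact support.

Near a given point of $\Xi$, append $d-n$ fixed rows to $\sigma$ to obtain an invertible matrix $\Sigma$. The integral equals
\[
|\det\Sigma|^{-1}\int_{\R^d}\chi(z^1,\dots,z^n)\,(r\varrho)\big(\Sigma^{-1}(z-(b,0))\big)\,dz,
\]
which is continuous in $(b,\sigma)$ by dominated convergence.

\emph{Step 2: The feedback.} By Lemma \ref{lem:step}, the correspondence $\cC_k$ defined by \eqref{eq:C} is usc with nonempty values. By (F1), choose a Borel minimizer $(a_k,\eta^*,q^*)(x)$ of $\Psi_k$ on the compact graph of $\cC_k(x,\cdot)$. Choose also a Borel selection $(\tilde\eta_k,\tilde q_k)(x,u)$ of $\cC_k(x,u)$ that equals $(\eta^*,q^*)(x)$ when $u=a_k(x)$. Put
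\[
\mathsf y_k(x)=-f_k(x,\eta^*(x),a_k(x)),\qquad\mathsf v_k(x)=l_k(x,\eta^*(x),a_k(x))+q^*(x).
\]
These maps satisfy \eqref{eq:W}, by \eqref{eq:apriori} and \eqref{eq:Ibound}.

Finally, define $X_k$ by the first line of \eqref{eq:family} with $\eta_k(h,u)=\tilde\eta_k(X_k(h),u)$, and put $\alpha_k=a_k(X_k)$. Then $Y_k=\mathsf y_k(X_k)$ completes the state family of $\alpha$, and $V_k=\mathsf v_k(X_k)$. The choice of the minimizer gives \eqref{eq:eq}.
\end{proof}

\section{Application to the linear-quadratic problem}

\subsection{The storage model with power limits}

In the storage model of \cite{NMM}, $x_k$ is the stored energy, $u_k$ is the dispatched power and $y_k$ is the reserve needed for future obligations. With $d=1$, the state equation is
\begin{equation}\label{eq:lq}
\left\{\begin{aligned}
x_{k+1}&=A_kx_k-Q_ky'_{k+1}+C_{1k}u_k+(B_k^\top x_k-L_kz'_{k+1}+C_{2k}u_k)w_k,\\
y_k&=A_k^\top y'_{k+1}+B_kz'_{k+1}+A_{1k}x_k+C_{3k}u_k,\\
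x_0&=p-N_0y_0,\qquad y_N=N_1x_N.
\end{aligned}\right.
\end{equation}
Omitting a common factor $1/2$, the costs are $\varphi=\ip{M_Nx}{x}$, $\gamma_k=\ip{M_0y}{y}$ and
\[
l_k=\ip{D_kx}{x}+\ip{R_ky'}{y'}+\ip{S_kz'}{z'}+\ip{C_{4k}u}{u}.
\]
Limits on charging and discharging correspond to compact convex sets $U_k$.

\begin{ass}\label{ass:lq}
The matrices are deterministic. The matrices $Q_k,L_k,D_k,R_k,S_k,M_0,M_N$ and $A_{1k}+A_{1k}^\top$ are symmetric and positive semidefinite. The matrices $N_0,N_1,C_{4k}$ are symmetric and positive definite.
\end{ass}

These are the sign conditions of \cite{NMM}, together with the condition on $A_{1k}$ that monotonicity requires. Indeed,
\[
\Delta_k=\ip{A_{1k}\wh x}{\wh x}+\ip{Q_k\wh y'}{\wh y'}+\ip{L_k\wh z'}{\wh z'}.
\]
Symmetric positive semidefinite matrices are cocoercive, so Case 1 of Assumption \ref{ass:2} holds. Convexity turns out to relax the condition on the noise by exactly one period.

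\begin{thm}[Necessary and sufficient condition in the LQ class]\label{thm:lq}
Let the noises be scalar and independent. Every problem \eqref{eq:lq} that satisfies Assumption \ref{ass:lq} and has nonempty compact convex control domains has an equilibrium if and only if $\nu_0,\dots,\nu_{N-3}$ are atomless. If one of these laws has an atom, there is such a problem with $n=m=1$ which, for some $\eps>0$, has no $\eps$-equilibrium.
\end{thm}

\begin{proof}
\textbf{(Sufficiency)} For $N=1$, Theorem \ref{thm:suf} applies. Let $N\ge2$ and follow its proof. We have $I_{N-1}(\xi)=\{(N_1\xi,\ip{M_N\xi}{\xi})\}$. So $\cC_{N-1}(x,u)$ is a single point, whose component $\eta=\Theta^\circ_{N-1}(x,u,0)$ is linear in $(x,u)$. Consequently $\pi_{N-1}(x,\cdot)$ is strictly convex, and $\cD_{N-1}$ and $\cW_{N-1}$ are single-valued. Then $I_{N-2}$ is single-valued, and hence convex-valued, for every $\nu_{N-2}$. The rest of that proof is unchanged.

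\textbf{(Necessity)} Let $\nu_s$ have an atom, where $s\le N-3$. With constants $\bar b,\bar\sigma$ to be chosen, consider these three periods.
\[
\begin{array}{c|c|c|c|c}
k&x_{k+1}&y_k&l_k&U_k\\\hline
s&\bar bu-y'+\bar\sigma uw&0&u^2&[-1,1]\\
s+1&x+u&y'+x+u&u^2+(y')^2&[-16,16]\\
s+2&x-u&y'-3u&14u^2&[-1,1]
\end{array}
\]
At time $s+3$ let $y=x$, with cost $14x^2$. We obtain this from $M_N=14$ if $s+3=N$, and from $A_{1,s+3}=1$, $D_{s+3}=14$ otherwise. Outside the table take $U_k=\{0\}$ and $C_{4k}=1$. Let $N_0=N_1=1$, and let all other coefficients vanish. Assumption \ref{ass:lq} holds.

\emph{Step 1: The last decision.} At time $s+2$ and state $x$ the cost is $14u^2+14(x-u)^2$. Its minimizer $u^*(x)$ is the projection of $x/2$ onto $[-1,1]$. The resulting backward state and cost are
\[
\mathsf y(x)=x-4u^*(x),\qquad\mathsf v(x)=14u^*(x)^2+14(x-u^*(x))^2.
\]

\emph{Step 2: The preceding decision is monotone.} At time $s+1$ and state $x$, the controller chooses the next state $\chi\in[x-16,x+16]$ to minimize
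\begin{equation}\label{eq:well}
(\chi-x)^2+\mathsf y(\chi)^2+\mathsf v(\chi).
\end{equation}
The backward state is then $y=2\chi-4u^*(\chi)$, a nondecreasing function of $\chi$. Let $\Gamma_0$ be the set of pairs $(x,y)$ produced by minimizers.

Suppose that $x<\tilde x$ have minimizers $\chi>\tilde\chi$. Each of these is feasible for the other state. Adding the two optimality inequalities gives $(\chi-\tilde\chi)(\tilde x-x)\le0$, which is false. Hence condition (ii) of Lemma \ref{lem:gap} holds.

\emph{Step 3: It has a jump.} Take $\bar x=114/7$ and write $\chi=2+r$. Every feasible $\chi$ is positive, so $\mathsf y(\chi)=|r|-2$. Moreover $\mathsf v(\chi)=28+28r+7r^2$ for $r\le0$, and $\mathsf v(\chi)=28+28r+14r^2$ for $r\ge0$. After subtracting its value at $r=0$, the function \eqref{eq:well} equals
\[
9\Big(r+\frac4{21}\Big)^2-\frac{16}{49}\quad(r\le0),\qquad16\Big(r-\frac17\Big)^2-\frac{16}{49}\quad(r\ge0).
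\]
It has exactly two minimizers, both feasible, and $\Gamma_0(\bar x)=\{0,2/7\}$. This is condition (iii).

\emph{Step 4: No forecast is correct.} Let $\Gamma_\eps$ be the set of pairs $(x_{s+1},y_{s+1})$ produced by $\eps$-equilibria of the problem started at time $s+1$. These sets do not depend on $\bar b,\bar\sigma$, and they lie in the strip $|y-2x|\le36$. By strong convexity, an $\eps$-optimal action at time $s+2$ differs from $u^*$ by at most $\sqrt{\eps/28}$, after any history. For $\eps\le1$, the cost at time $s+1$ therefore differs from \eqref{eq:well} by at most $C(1+|x|)\sqrt\eps$, and $y_{s+1}$ differs from $2\chi-4u^*(\chi)$ by at most $C\sqrt\eps$. Passing to convergent subsequences of the actions gives condition (i).

Now take $\bar b,\bar\sigma,\eps$ from Lemma \ref{lem:gap}. In an $\eps$-equilibrium of the whole problem, $Y_{s+1}(h,1,\cdot)$ would solve \eqref{eq:gap}. So there is none.
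\end{proof}

The same proof works with $U_s=\{1\}$. The failure is therefore not caused by an action that the controller could avoid.

\subsection{The model without power limits}

The LQ problem of \cite{NMM} has $U_k=\R^m$. In this case an equilibrium means a strategy with a state family for which all integrals in Section 2 are finite and \eqref{eq:eq} holds. Consider the scalar problem
\begin{equation}\label{eq:ex}
\left\{\begin{aligned}
&x_{k+1}=x_k-y'_{k+1}+u_k,\qquad y_k=y'_{k+1}+68x_k+99u_k,\\
&x_0=p-y_0,\qquad y_N=N_1x_N,\qquad U_k=\R,\\
&l_k=100x^2+u^2,\qquad\varphi=100x^2,\qquad\gamma_k=0.
\end{aligned}\right.
\end{equation}
It satisfies Assumption \ref{ass:lq} for every $N_1>0$. Its cost is continuous and strongly convex in the control, so a controller who can commit has a unique optimal plan. Multiplicity of stationary equilibria is known in forward-looking LQ models \cite{BK}. The following result concerns existence at finite horizons and dependence on the horizon.

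\begin{thm}\label{thm:chaos}
For problem \eqref{eq:ex} and any noise, the following statements hold.
\begin{enumerate}
\item[(i)] For each $N\ge3$, there are at least $2^{N-3}$ values of $N_1\in(0,9)$ for which no equilibrium exists.
\item[(ii)] For each sequence $(s_j)_{j\ge1}$ of signs, there are $N_1\in(0,9)$ and nonzero numbers $\lambda_j$ of sign $s_j$ with the following property. For every horizon $N$ there is exactly one equilibrium, and along it $x_{k+1}=\lambda_{N-1-k}x_k$ for $1\le k\le N-2$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step 1: The backward recursion.} Let $k\ge1$, and suppose that $Y_{k+1}=(t-1)X_{k+1}$ and $V_{k+1}=vX_{k+1}^2$, with $v>0$. Then \eqref{eq:family} reads $tX_{k+1}=X_k+u$. If $t=0$, this cannot hold for every $u$. If $t\ne0$, the unique optimal action and the next state are
\[
\alpha_k=-\frac{v}{t^2+v}X_k,\qquad X_{k+1}=\frac{t}{t^2+v}X_k.
\]
Substitution shows that $Y_k$ and $V_k$ have the same form. Their coefficients $j$ periods before the end satisfy
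\begin{equation}\label{eq:ric}
t_{j+1}=70-\frac{t_j+100v_j}{t_j^2+v_j},\qquad v_{j+1}=100+\frac{v_j}{t_j^2+v_j},\qquad(t_0,v_0)=(1+N_1,100).
\end{equation}
Thus no equilibrium exists if $t_0,\dots,t_{N-3}\ne0$ and $t_{N-2}=0$.

Suppose instead that $|t_j|\ge1$ for all $j$. At time $0$, with $t=t_{N-1}$, the initial coupling becomes $(70-1/t)x_0=p-(100-1/t)u$. This is uniquely solvable, and the cost is a strictly convex quadratic function of $u$. So there is exactly one equilibrium, and $\lambda_j=t_j/(t_j^2+v_j)$.

\emph{Step 2: All sign patterns occur.} The recursion \eqref{eq:ric} defines continuous functions $t_j,v_j$ of $N_1\in[0,9]$, with $100\le v_j\le101$. Direct estimates give
\[
t_{j+1}\le-29\quad\text{if }|t_j|=1,\qquad t_{j+1}\ge19\quad\text{if }|t_j|=10.
\]
Put $E_+=[1,10]$ and $E_-=[-10,-1]$. If $t_j$ maps a compact interval $P$ onto $E_+$ or $E_-$, then $t_{j+1}(P)\supset[-10,10]$. So $t_{j+1}$ vanishes somewhere in $P$, and it maps suitable compact subintervals of $P$ onto $E_+$ and onto $E_-$.

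The function $t_0$ maps $[0,9]$ onto $E_+$. By induction we obtain, for each word $s_1\cdots s_j$, a compact interval on which $t_i\in E_{s_i}$ for $1\le i\le j$ and which contains a zero of $t_{j+1}$. These intervals are nested as the word grows, and different words of the same length give disjoint intervals. The words of length $N-3$ give (i). Intersecting the intervals along an infinite sequence gives (ii). In both cases $|t_1|\le10$, which excludes $N_1=0$ and $N_1=9$.
\end{proof}

\section{Conclusion}

For Lipschitz FBS$\Delta$Es under generalized monotonicity, with compact control domains and independent noises, the guarantee of a time-consistent control is determined by the laws of $w_0,\dots,w_{N-2}$. An atom can rule out even approximate equilibria. Atomless laws always give an equilibrium. For deterministic data with a diffusion coefficient of full row rank, absolute continuity is exactly what guarantees a state feedback equilibrium. The obstruction caused by atoms already appears in the convex storage model. Replacing a continuous noise by a finite scenario tree can therefore turn a problem that has an equilibrium into one that has none.

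The necessary conditions concern existence for all data, and a particular problem may have an equilibrium although its noise has atoms. We leave open criteria for individual problems, conditions that allow unbounded control domains, and the infinite horizon.

\end{document}
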